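\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Pac}{\mathcal{P}_{\mathrm{ac}}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\ReCal}{\textsc{ReCal}}

\title{Replicable Conformal Prediction by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a shared seed, two independent calibrations of a conformal predictor can be made to return the same threshold with probability $1-\rho$. Papamichalis, Ruane, and Papamichalis showed that doing so with coverage within $\varepsilon$ of $1-\alpha$ costs order $\alpha(1-\alpha)/(\varepsilon^{2}\rho^{2})$ calibration points, up to the square of a local density ratio. We give a simpler proof of this result. Its longer half, the lower bound, becomes one union bound: we run the calibrator on samples drawn from the \emph{overlaps} of consecutive laws in a chain. The proof does not fix the seed, analyze an acceptance probability, or put the calibrator in a canonical form. It covers the whole original parameter range and raises the constant $9(1-8\delta)^{2}/4096$ to $2(1-3\delta)^{2}/729$, where $\delta$ is the failure probability. We prove the upper bound, with its original constants, from rank counting and Hoeffding's inequality. The change of measure behind the lower bound also shortens the proof that exact replication must ignore the data.
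\end{abstract}

\section{Introduction}\label{sec:intro}

Split conformal prediction uses $n$ held-out scores to choose a threshold, and then predicts the set of labels whose scores do not exceed it \citep{vovk2005}. The threshold changes with the sample. A calibrator is $\rho$-replicable if two runs with independent samples and a common seed disagree with probability at most $\rho$ \citep{ilps2022}.

\citet{prp2026}, henceforth PRP, determined the price of this requirement. Their main result is a pair of bounds for coverage within $\varepsilon$ of $1-\alpha$. Their calibrator \ReCal{} has leading sample cost $32\kappa^{2}\alpha(1-\alpha)/(\varepsilon^{2}\rho^{2})$, where $\kappa$ is a local density ratio, and every threshold calibrator needs $\Omega(\alpha(1-\alpha)/(\varepsilon^{2}\rho^{2}))$ points. Most of the work is in the lower bound. PRP turn the threshold into a binary decision, pass to a binomial sufficient statistic, and bound the derivative of the acceptance probability for each fixed seed. They then select good seeds by Markov's inequality, locate a transition interval for each, and integrate over parameters and seeds.

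\paragraph{Questions.} Is any analysis of the calibrator at a fixed seed necessary? Can a more elementary argument keep the explicit constant, the factor $\alpha(1-\alpha)$, and the full range $0<\rho\le1$?

\paragraph{Answers.} A union bound suffices, and it loses none of these. Take sample laws $\mu_0,\dots,\mu_L$ such that neighbors share at least $2/3$ of their mass and no output is accurate for both $\mu_0$ and $\mu_L$. Draw independent samples $Z_1,\dots,Z_L$, with $Z_j$ taken from the mass shared by $\mu_{j-1}$ and $\mu_j$, and run the calibrator on all of them with one seed. The laws of $Z_j$ and $Z_{j+1}$ are both at most $\frac32\mu_j$, so their outputs differ with probability at most $\frac94\rho$. The first and last outputs are each inaccurate, for $\mu_0$ and $\mu_L$ respectively, with probability at most $\frac32\delta$. One of these failures must occur, and therefore
\[
1\le3\delta+\tfrac94(L-1)\rho .
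\]
PRP's hard family contains such a chain with $L-1=O\big(\varepsilon\sqrt{n/(\alpha(1-\alpha))}\big)$, which gives the lower bound.

\paragraph{What is new, and what is kept.} The new step is to sample from the overlaps and compare the outputs directly. The problem, the algorithm, and the hard family are PRP's. The use of a chain follows \citet{aamand2025}, and the estimate of the overlap is Le Cam's. Our upper-bound proof keeps PRP's rounding argument and replaces its two probabilistic inputs by more elementary ones.

\paragraph{Contributions.} Theorems are numbered as in PRP, and no lemma of that paper is assumed. \textbf{(C1)} A union-bound inequality for replicable procedures (Lemma~\ref{lem:chain}), which yields the lower bound with a larger constant and a wider range of $\delta$ (Theorem~\ref{thm:lower}). \textbf{(C2)} A proof of the upper bound without the Beta law or the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality (Theorem~\ref{thm:upper}, Corollary~\ref{cor:protocol}). \textbf{(C3)} As a by-product, a short proof of the impossibility of exact replication (Theorem~\ref{thm:impossible}).

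\section{Related work}\label{sec:related}

\textbf{Lower bounds at a fixed seed.} The method of following an acceptance probability across a transition interval goes back to the coin lower bound of \citet[Lemma~7.2]{ilps2022}; \citet{hopkins2024} determine the dependence on the coin's bias. \citet{zhang2026}, in a lower bound for pointwise replicable learning, replaces the transition interval by a cubic potential. That argument is more direct, but it still needs the seed-conditional probability, a score calculation for its derivative, endpoint estimates, and an integration over the seed. None of these appears below.

\textbf{Lower bounds by chaining.} The closest work is \citet[Thms.~1.3 and~5.2]{aamand2025}, who simplify the coin lower bound by placing $\Theta(1/\rho)$ laws in a chain with neighbors close in total variation. Their chaining theorem, stated for $\rho\le0.001$, rests on a structural result: every replicable tester can be replaced by one that compares a deterministic statistic with a uniform random threshold. Lemma~\ref{lem:chain} takes the place of both the structural result and the chaining analysis built on it. It applies to the procedure as given, for general outputs and every $\rho$. Their theorem also handles priors over relabelings, which are not needed here. \citet{diakonikolas2025} apply replicability along a random walk on samples, in combination with an acceptance-probability argument.

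\textbf{Classical tools.} The overlap of two laws and its comparison with the Hellinger affinity are the ingredients of Le Cam's two-point method \citep[Ch.~2]{tsybakov2009}. Rounding on a randomly shifted grid is used for replicability by \citet{ilps2022}. Rank counting is the standard source of conformal validity \citep{vovk2005}, and the two moments we compute with it are those of the known Beta law of coverage \citep{vovk2012}.

\section{Preliminaries: calibration and change of measure}\label{sec:prelim}

\textbf{Split conformal.} Fix $\alpha\in(0,1)$ and put $p=1-\alpha$ and $\sigma=\sqrt{\alpha(1-\alpha)}$. A fixed measurable score $s$ turns i.i.d.\ data into scores $S_1,\dots,S_n$ with continuous distribution function $F$. Let $q=\inf\{t:F(t)\ge p\}$, so that $F(q)=p$. A threshold $\tau$ defines the classifier $\cC_\tau(x)=\{y:s(x,y)\le\tau\}$. Its coverage is $F(\tau)$, and the marginal coverage of a random threshold is $\E F(\tau)$. The usual threshold is the order statistic $\ttau=S_{(k)}$ with $k=\lceil p(n+1)\rceil$.

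\textbf{Replicability.} A procedure is a jointly measurable map $\cA(\cD;r)$ into a standard Borel space, where the seed $r\sim\nu$ is independent of all data. It is \emph{$\rho$-replicable under $P$} if $\Pd[\cA(\cD;r)\ne\cA(\cD';r)]\le\rho$ for independent $\cD,\cD'\sim P^{\otimes n}$. In the \emph{seedless} version the two runs use independent seeds. It is \emph{$(1,\delta)$-list replicable under $P$} if some fixed output, which may depend on $P$, has probability at least $1-\delta$.

\textbf{Change of measure.} Write $\lambda\le C\mu$ when $\lambda(E)\le C\mu(E)$ for every event $E$. By Tonelli's theorem,
\begin{equation}\label{eq:dom}
\lambda,\lambda'\le C\mu
\quad\Longrightarrow\quad
\lambda\otimes\nu\le C\,\mu\otimes\nu
\quad\text{and}\quad
\lambda\otimes\lambda'\otimes\nu\le C^{2}\,\mu\otimes\mu\otimes\nu .
\end{equation}
So replacing $\mu$ by such laws multiplies an error probability by at most $C$ and a disagreement probability by at most $C^{2}$. The laws $\lambda,\lambda'$ may differ and need not be product laws. The \emph{overlap} of two laws with densities $g,g'$ is $\int\min(g,g')$, which is one minus their total variation distance.

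\section{Exact replication ignores the data}\label{sec:impossible}

We begin with $\rho=0$, where the size of $C$ in \eqref{eq:dom} is irrelevant. Let $\cY$ have $K\ge2$ labels, and let $\Pac$ consist of the laws on $\R^{d}\times\cY$ whose $X$-marginal has a Lebesgue density. In this section each output $v$ encodes a set map $\cC_v$, with $\{(v,x,y):y\in\cC_v(x)\}$ measurable, and replicability is required under every $P\in\Pac$. A procedure is \emph{uniformly $\varepsilon$-valid} if its coverage $\Pd[Y\in\cC_{\cA(\cD;r)}(X)]$, for a fresh pair $(X,Y)\sim P$, lies in $[p-\varepsilon,p+\varepsilon]$ for every $P\in\Pac$.

\begin{theorem}[Exact replication; PRP]\label{thm:impossible}
\emph{(a)} When $\varepsilon+\delta<\min(\alpha,p)$, a uniformly $\varepsilon$-valid procedure cannot be $(1,\delta)$-list replicable. Seedless $\rho$-replicability implies $(1,\rho)$-list replicability, so it too is excluded when $\varepsilon+\rho<\min(\alpha,p)$.
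\emph{(b)} If $\cA$ is $0$-replicable with a shared seed, there is a measurable $v_\star$ such that $\cA(\cD;r)=v_\star(r)$ almost surely under every $P\in\Pac$; the output law is thus the same for all $P$. If $\cA$ is also uniformly $\varepsilon$-valid, its coverage is $\E_P\,\pi(X,Y)$ for a fixed function $\pi$, and for almost every $x$,
\[
|\pi(x,y)-p|\le\varepsilon\ \text{ for all }y,
\qquad
(p-\varepsilon)K\le\E|\cC_{\cA(\cD;r)}(x)|\le(p+\varepsilon)K .
\]
(Proof: Appendix~\ref{app:impossible}.)
\end{theorem}

Part (b) follows from \eqref{eq:dom} because any two laws are at most twice their average. Part (a) keeps PRP's idea that the listed output is constant along mixtures. Neither part needs the Lebesgue density or differentiation theorem.

\section{Upper bound: \ReCal{} by counting ranks}\label{sec:upper}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1 (\ReCal; PRP).} The analysts share the score, the level $\alpha$, a width $\beta>0$, and an offset $u\sim\mathrm{Unif}[0,\beta)$. Each computes $\ttau=S_{(k)}$ from its own sample and deploys $\cC_\tau$, where $\tau$ is the least point of $u+\beta\mathbb Z$ with $\tau\ge\ttau$.
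\end{minipage}}
\end{center}

\begin{assumption}[Local margin]\label{ass:margin}
On $I=[q-\Delta,q+\Delta]$, where $\Delta>0$, the law $F$ has a density with values in $[f_{\min},f_{\max}]\subset(0,\infty)$. Put $\kappa=f_{\max}/f_{\min}$.
\end{assumption}

Write $B_n=\sigma\sqrt{2/n}+\sqrt2/n$ and $e_n(\delta)=\sqrt{\log(2/\delta)/(2n)}+2/n$.

\begin{theorem}[Upper bound; PRP]\label{thm:upper}
Suppose that Assumption~\ref{ass:margin} holds, $k\le n$, and $n\ge4/(f_{\min}\Delta)$. Let $\tau,\tau'$ be the outputs of \ReCal{} on two independent samples with a common offset.
\textbf{(i)} The outputs satisfy
\[
\Pd[\tau\ne\tau']\le\frac{B_n}{f_{\min}\beta}+4e^{-nf_{\min}^{2}\Delta^{2}/2}.
\]
\textbf{(ii)} At each fixed offset, $\E F(\tau)\ge k/(n+1)\ge p$, even without the margin condition. If $\delta\in(0,1)$ and $e_n(\delta)\le f_{\min}(\Delta-\beta)$, then on a sample event of probability at least $1-\delta$, every offset gives
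\[
p-e_n(\delta)\le F(\tau)\le p+e_n(\delta)+f_{\max}\beta .
\]
\textbf{(iii)} If $\tau=\tau'$, the two classifiers agree at all inputs. (Proof: Appendix~\ref{app:upper}.)
\end{theorem}

The proof needs only two moments of $F(\ttau)$ and the number of scores below two fixed points.

\begin{corollary}[Sample size of \ReCal; PRP]\label{cor:protocol}
Let $\varepsilon,\rho,\delta\in(0,1)$ with $\varepsilon\le f_{\max}\Delta$. Take $\beta=\varepsilon/(2f_{\max})$ and
\[
n\ge\max\Big\{\frac{32\kappa^{2}\alpha(1-\alpha)}{\varepsilon^{2}\rho^{2}},\ \frac{8\log(2/\delta)}{\varepsilon^{2}},\ n_0\Big\},
\]
where $n_0$ is the lower-order term \eqref{eq:nzero}. Then \ReCal{} is $\rho$-replicable and has marginal coverage at least $p$. With probability at least $1-\delta$, every offset gives $F(\tau)\in[p-\varepsilon/2,p+\varepsilon]$. (Proof: Appendix~\ref{app:upper}.)
\end{corollary}

\section{Lower bound: sampling from overlaps}\label{sec:lower}

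Let $0<\varepsilon\le\min(\alpha,p)/4$ and fix a breakpoint $c\in(0,1)$. For $m\in M=[p-2\varepsilon,p+2\varepsilon]$, let $P_m$ spread mass $m$ uniformly on $[0,c)$ and mass $1-m$ uniformly on $[c,1]$, and let $F_m$ be its distribution function. The choice $c=\frac12$ gives PRP's hard family.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge1$, $0<\rho\le1$, and $0\le\delta\le\frac13$. Suppose a real-valued procedure $\cA$ on samples in $[0,1]^{n}$ is $\rho$-replicable under every $P_m$. Suppose also that $\Pd[\,|F_m(\cA(\cD;r))-p|\le\varepsilon\,]\ge1-\delta$ for $\cD\sim P_m^{\otimes n}$ at the two endpoints $m=p\pm2\varepsilon$. Then
\[
n\ \ge\ \frac{2(1-3\delta)^{2}}{729}\cdot\frac{\alpha(1-\alpha)}{\varepsilon^{2}\rho^{2}} .
\]
(Proof: Appendix~\ref{app:lower}.)
\end{theorem}

This contains PRP's Theorem~3. That theorem assumes replicability and accuracy under all atomless laws on $[0,1]$, which include the $P_m$. It also assumes $\delta\le\frac1{16}$, and in that range
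\[
\frac{2(1-3\delta)^{2}}{729}>\frac{9(1-8\delta)^{2}}{4096}\ge\frac{9}{16384}.
\]
The proof uses replicability only through the following inequality.

\begin{lemma}[Chain of overlaps]\label{lem:chain}
Let $Q_0,\dots,Q_L$, $L\ge1$, be laws such that $Q_{j-1}^{\otimes n}$ and $Q_j^{\otimes n}$ have overlap at least $w>0$ for $1\le j\le L$. Let $\cA$ be $\rho$-replicable under $Q_1,\dots,Q_{L-1}$. Suppose there are disjoint measurable sets $G_0,G_L$ such that, for $j\in\{0,L\}$, the output of $\cA$ under $Q_j$ lies in $G_j$ with probability at least $1-\delta$. Then
\[
1\le\frac{2\delta}{w}+\frac{(L-1)\rho}{w^{2}} .
\]
(Proof: Appendix~\ref{app:lower}.)
\end{lemma}

For $L=1$ this is Le Cam's two-point bound $w\le2\delta$. Each interior law adds $\rho/w^{2}$ to the right side. Since only interior laws are charged, rounding the chain length up to an integer costs nothing, and large $\rho$ needs no separate treatment.

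\begin{remark}[Margins of the hard family]\label{rem:margin}
With $c=\frac12$ the family has the margin properties recorded by PRP. Every $P_m$ satisfies Assumption~\ref{ass:margin} with $\Delta=\frac14$, $f_{\min}=\min(\alpha,p)$, and $f_{\max}=2$. Each endpoint satisfies it with $\Delta=\varepsilon$, $\kappa=1$, and a constant density in $[2\min(\alpha,p),2]$. With $c=p$, every $P_m$ satisfies it with $\Delta=\frac23\min(\alpha,p)$, $f_{\min}=\frac12$, and $f_{\max}=\frac32$. So for every $\alpha$ the lower bound already holds on a class with $\kappa=3$, where it matches the first term of Corollary~\ref{cor:protocol} up to an absolute constant. (Verification: Appendix~\ref{app:lower}.)
\end{remark}

\section{Discussion, limitations, and future work}\label{sec:disc}

The factor $\rho^{-2}$ comes from counting links. A replicable procedure can give different answers at the two ends of a chain only if the chain has about $1/\rho$ links, and with $n$ samples about $\varepsilon\sqrt n/\sigma$ links are enough to cross the family.

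The simplification has limits. The lower bound has a new mechanism, whereas the upper bound was already short and gains only lighter tools. The constant $2/729$ is not optimized, and we do not decide whether the factor $\kappa^{2}$ is necessary at finite $n$. We also do not revisit PRP's seedless two-element list, pilot rules, or experiments. Lemma~\ref{lem:chain} makes no reference to calibration, so it may shorten other replicability lower bounds that follow a path of distributions.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs for Section~\ref{sec:impossible}}\label{app:impossible}

For a label $y$ and a Borel set $B\subseteq\R^{d}$ of positive Lebesgue measure, let $P_{B,y}\in\Pac$ be the law under which $Y=y$ and $X$ is a standard Gaussian conditioned on $B$.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}(a)]
Let $\cA$ be $(1,\delta)$-list replicable, and note that $\delta<\frac12$. Under any $P\in\Pac$, an output has probability at least $1-\delta$ if it is the listed one, and at most $\delta$ otherwise. Under the mixture $(1-t)P+tQ$ this probability is a polynomial in $t$, so it cannot cross the gap $(\delta,1-\delta)$. Hence the same output $v$ is listed for every law.

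Fix a label $y$. Either $\{x:y\in\cC_v(x)\}$ or its complement has positive measure; call that set $B$. Under $P_{B,y}$ the coverage is at least $1-\delta>p+\varepsilon$ in the first case, and at most $\delta<p-\varepsilon$ in the second. So $\cA$ is not uniformly $\varepsilon$-valid.

Two seedless runs have independent outputs with a common law $\mu$, and agree with probability $\int\mu(\{v\})\,\mu(dv)$. If this is at least $1-\rho$, then $\mu(\{v\})\ge1-\rho$ for some $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}(b)]
Fix $Q\in\Pac$. For any $P\in\Pac$, both $P^{\otimes n}$ and $Q^{\otimes n}$ are at most $2^{n}\big(\frac{P+Q}2\big)^{\otimes n}$. Exact replication under $\frac{P+Q}2$ and \eqref{eq:dom} give
\[
\cA(\cD;r)=\cA(\cD';r)\quad\text{almost surely, for independent }\cD\sim P^{\otimes n},\ \cD'\sim Q^{\otimes n}.
\]
The case $P=Q$ and Fubini's theorem provide a fixed sample $d_0$ with $\cA(d_0;r)=\cA(\cD';r)$ almost surely. Put $v_\star(r)=\cA(d_0;r)$. Then $\cA(\cD;r)=v_\star(r)$ almost surely for every $P$.

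Let $\pi(x,y)=\nu\{r:y\in\cC_{v_\star(r)}(x)\}$. By Fubini's theorem the coverage is $\E_P\,\pi(X,Y)$. If $B=\{x:\pi(x,y)>p+\varepsilon\}$ had positive measure, validity would fail under $P_{B,y}$. The same holds for $\{x:\pi(x,y)<p-\varepsilon\}$. Finally, the expected set size at $x$ is $\sum_y\pi(x,y)$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We use the inequality of \citet{hoeffding1963}: if $N$ is binomial with $n$ trials and $t\ge0$, each of the events $N-\E N\ge nt$ and $N-\E N\le-nt$ has probability at most $e^{-2nt^{2}}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Two moments.} Let $U=F(\ttau)$ and $a=k/(n+1)\in[p,p+1/n]$. Ties have probability zero. One fresh score falls below $\ttau$ exactly when it is among the $k$ smallest of the $n+1$ scores. Two fresh scores both do so exactly when both are among the $k+1$ smallest of the $n+2$ scores. By exchangeability, $\E U=a$ and $\E U^{2}=a(k+1)/(n+2)$. So for the independent copy $U'=F(\ttau')$,
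\begin{equation}\label{eq:moment}
\operatorname{Var}U=\frac{a(1-a)}{n+2}\le\frac{\sigma^{2}}n+\frac1{n^{2}},
\qquad
\E|U-U'|\le\sqrt{2\operatorname{Var}U}\le B_n .
\end{equation}

\emph{Two counts.} Let $1/n\le t\le f_{\min}\Delta$. The margin condition provides $x_\pm\in I$ with $F(x_\pm)=p\pm t$ and $|x_\pm-q|\le t/f_{\min}$. If $\ttau<x_-$, then at least $k\ge np$ scores are at most $x_-$. If $\ttau>x_+$, then at most $k-1\le np+1$ scores are at most $x_+$. These counts are binomial with means $n(p-t)$ and $n(p+t)$, so
\begin{equation}\label{eq:tail}
\Pd\big[\ttau\notin[x_-,x_+]\big]\le2e^{-2n(t-1/n)^{2}} .
\end{equation}

\emph{Part (i).} Take $t=f_{\min}\Delta$, so that $t-1/n\ge t/2$. By \eqref{eq:tail}, both $\ttau$ and $\ttau'$ lie in $I$ except with probability $4e^{-nt^{2}/2}$. When they do, $|\ttau-\ttau'|\le|U-U'|/f_{\min}$. The outputs differ only if a grid point lies between $\ttau$ and $\ttau'$. Given the samples, the expected number of such points is $|\ttau-\ttau'|/\beta$. Now apply \eqref{eq:moment}.

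\emph{Parts (ii) and (iii).} Every offset gives $\ttau\le\tau<\ttau+\beta$. Hence $\E F(\tau)\ge\E U=a$, which does not use the margin. Next take $t=e_n(\delta)\le f_{\min}(\Delta-\beta)$, so that $x_++\beta\in I$. By \eqref{eq:tail}, $\ttau\in[x_-,x_+]$ with probability at least $1-\delta$. On this event every offset gives $\tau\in[x_-,x_++\beta]$, and thus $p-t\le F(\tau)\le p+t+f_{\max}\beta$. Part (iii) holds because the score is shared.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:protocol}]
This is a substitution, as in PRP. Put $h=f_{\min}(\Delta-\beta)>0$ and
\begin{equation}\label{eq:nzero}
n_0=\Big\lceil\max\Big\{\Big\lfloor\frac1\alpha\Big\rfloor,\ \frac8\varepsilon,\ \frac{8\sqrt2\,\kappa}{\varepsilon\rho},\ \frac{2\log(16/\rho)}{f_{\min}^{2}\Delta^{2}},\ \frac{2\log(2/\delta)}{h^{2}},\ \frac4h\Big\}\Big\rceil .
\end{equation}
The bounds on $n$ give $k\le n$, $n\ge4/(f_{\min}\Delta)$, and $e_n(\delta)\le\min(\varepsilon/2,h)$. Since $f_{\max}\beta=\varepsilon/2$, Theorem~\ref{thm:upper}(ii) gives both coverage claims. Theorem~\ref{thm:upper}(i) gives
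\[
\Pd[\tau\ne\tau']\le\frac{2\kappa\sigma}{\varepsilon}\sqrt{\frac2n}+\frac{2\sqrt2\,\kappa}{\varepsilon n}+4e^{-nf_{\min}^{2}\Delta^{2}/2}\le\frac\rho2+\frac\rho4+\frac\rho4 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $g_j$ be the density of $Q_j^{\otimes n}$ with respect to a common dominating measure. Draw $r,Z_1,\dots,Z_L$ independently, where $Z_j$ has density proportional to $\min(g_{j-1},g_j)$. This density is at most $g_{j-1}/w$ and at most $g_j/w$. Put $V_j=\cA(Z_j;r)$. Applying \eqref{eq:dom} with $\mu=Q_0^{\otimes n}$, $Q_j^{\otimes n}$, and $Q_L^{\otimes n}$ in turn gives
\[
\Pd[V_1\notin G_0]\le\frac\delta w,\qquad
\Pd[V_j\ne V_{j+1}]\le\frac\rho{w^{2}}\quad(1\le j<L),\qquad
\Pd[V_L\notin G_L]\le\frac\delta w .
\]
If none of these events occurred, $V_1=V_L$ would lie in $G_0\cap G_L=\varnothing$. So their probabilities sum to at least one.
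\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Nearby laws overlap.} Let $\theta(m)=\arcsin\sqrt m$, and for $m,m'\in M$ put $\phi=\theta(m)-\theta(m')$. Let $g,g'$ be the densities of $P_m^{\otimes n},P_{m'}^{\otimes n}$, and let $w$ be their overlap. Then
\[
\int\sqrt{gg'}=\Big(\sqrt{mm'}+\sqrt{(1-m)(1-m')}\Big)^{n}=\cos^{n}\phi .
\]
Bernoulli's inequality and Cauchy--Schwarz give
\[
1-n\phi^{2}\le(1-\sin^{2}\phi)^{n}=\Big(\int\sqrt{gg'}\Big)^{2}\le\int\min(g,g')\int\max(g,g')=1-(1-w)^{2}.
\]
On $M$, the ratios $m/p$ and $(1-m)/\alpha$ are both at least $\frac12$, and one of them is at least $1$. Hence $m(1-m)\ge\sigma^{2}/2$, and $d\theta/dm=1/(2\sqrt{m(1-m)})\le1/(\sqrt2\,\sigma)$. Therefore
\begin{equation}\label{eq:overlap}
1-w\le\sqrt n\,|\phi|\le\sqrt{n/2}\;|m-m'|/\sigma .
\end{equation}

\emph{The chain.} Put $T=12\varepsilon\sqrt{n/2}/\sigma$ and $L=\lceil T\rceil$. Let $Q_j=P_{m_j}$, where $m_j=p-2\varepsilon+4\varepsilon j/L$ for $0\le j\le L$. By \eqref{eq:overlap}, consecutive sample laws have overlap at least $\frac23$. Since $F_m(c)=m$, an accurate threshold lies in $G_0=(c,\infty)$ when $m=p-2\varepsilon$, and in $G_L=(-\infty,c)$ when $m=p+2\varepsilon$. Lemma~\ref{lem:chain} and $L-1\le T$ give
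\[
1-3\delta\ \le\ \tfrac94\,T\rho\ =\ 27\,\varepsilon\rho\sqrt{n/2}/\sigma .
\]
The left side is nonnegative, so squaring proves the theorem.
\end{proof}

\paragraph{Verification of Remark~\ref{rem:margin}.}
On $M$, both $m/p$ and $(1-m)/\alpha$ lie in $[\frac12,\frac32]$. For $c=p$ these ratios are the two values of the density. The quantile $q$ has mass $p$ to its left and $\alpha$ to its right, so it is at distance at least $\frac23\min(\alpha,p)$ from both $0$ and $1$.

For $c=\frac12$ the density values are $2m\in[p,2)$ and $2(1-m)\in[\alpha,2)$. Also $F_m(\frac14)=m/2<p$ and $1-F_m(\frac34)=(1-m)/2<\alpha$, so $q\in(\frac14,\frac34)$. At an endpoint, $|F_m(\frac12)-p|=2\varepsilon$, which forces $|q-\frac12|>\varepsilon$. As $\varepsilon\le\frac18$, the interval $[q-\varepsilon,q+\varepsilon]$ then lies in one half of $[0,1]$. The density there is $2m\ge2p$ at the upper endpoint and $2(1-m)\ge2\alpha$ at the lower one. \qed

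\end{document}
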